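# Weak sharp minima without convexity: first-order characterizations under a slope inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Burke and Deng characterized weak sharp minima of convex problems by first-order conditions at the solution points. We extend this characterization to lower semi-continuous functions on complete metric spaces. Convexity is replaced by one of its consequences: the optimality gap is at most the slope times the distance to the solution set. Under this inequality, global weak sharpness with modulus $\alpha$ is equivalent to a first-order condition with the same $\alpha$, together with an error bound of positive index, for example a Hölder bound of any order. In infinite dimensions the first-order condition involves sequences, and directional derivatives no longer suffice. The error bound need not be assumed for geodesically convex problems, nor for semialgebraic problems that satisfy an asymptotic condition necessary for weak sharpness. We also show that the constant in the slope inequality cannot be relaxed, and that the concave gauges for which the criterion is valid are exactly those of positive index.

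**Keywords:** weak sharp minima, nonconvex optimization, slope, normal cone inclusion, error bounds, semialgebraic functions

## 1. Introduction

Let $(X,d)$ be a complete metric space, let $S\subset X$ be closed, and let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semi-continuous. Suppose that $f$ attains a finite minimum $\bar f$ over $S$, and let $\bar S$ be the set of minimizers. Put

$$g(y)=\begin{cases}f(y)-\bar f,& y\in S,\\ +\infty,& y\notin S,\end{cases}\qquad \rho(y)=\operatorname{dist}(y\mid\bar S),\qquad D=\{y\mid 0<g(y)<\infty\}.$$

Following Ferris (1988), we call $\bar S$ a set of *weak sharp minima* with modulus $\alpha>0$ if

$$g(y)\ge\alpha\rho(y)\quad\text{for all }y\in X.\tag{1}$$

For convex problems, this global inequality is decided by first-order information at the points of $\bar S$. Burke and Ferris (1993) proved this in finite dimensions. The main theorem of Burke and Deng (2002), their Theorem 2.3, does so in infinite dimensions. It characterizes (1) by a directional derivative inequality, by a normal cone inclusion and, in Hilbert space, by growth in normal directions.

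Later global results of this type retain convexity. They concern Banach spaces (Ng and Zheng, 2003), convex generalized equations (Zheng and Ng, 2007), infinitely many constraints (Li, Meng, Peng, Hu and Yao, 2018), and Riemannian manifolds (Li, Mordukhovich, Wang and Yao, 2011).

Without convexity, first-order conditions at the solutions remain necessary (Karkhaneei and Mahdavi-Amiri, 2019). The sufficient conditions at the solutions that we know of are local, and use derivatives with a moving base point or special structure (Studniarski and Ward, 1999; Zheng and Yang, 2007). The global criteria instead require a uniform positive rate of descent at *nonoptimal* points. See Ioffe (2000), Azé and Corvellec (2004), Uderzo (2013), and the recent papers of Domínguez Corella (2026) and Han (2026).

We show that first-order data at the solutions determine the global modulus for a large class of nonconvex problems. The *slope* of $g$ at $y\in D$ is

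$$|\nabla g|(y)=\limsup_{z\to y,\ z\ne y}\frac{\max\{g(y)-g(z),0\}}{d(y,z)},$$

with value $0$ if $y$ is isolated. Our substitute for convexity is the *slope inequality*

$$g(y)\le|\nabla g|(y)\,\rho(y)\quad\text{for all }y\in D.\tag{2}$$

This is a metric variant of the weak Polyak–Łojasiewicz inequality of Csiba and Richtárik (2017), with constant one and with the solution set in place of a fixed minimizer. Every convex problem satisfies (2), so it gives no uniform positive lower bound on the slope.

We go beyond the earlier work in three ways.

First, Theorem 2.6 characterizes (1) under (2) alone, with no linear structure and no loss in the modulus. The characterization pairs a first-order condition with a weak error bound whose constants do not enter the conclusion.

Second, for semialgebraic problems satisfying (2), Theorem 4.2 gives global derivative and normal cone characterizations under a necessary asymptotic condition. Their local versions need no further hypothesis.

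Third, Section 6 shows that the hypotheses of Theorem 2.6 are sharp. In particular, it determines exactly which concave gauges can serve in the error bound.

We state all conditions in terms of $g$. Separating the contributions of $f$ and $S$ requires an addition formula, as in Burke and Deng (2002), and we do not pursue this. In a Hilbert space, $\mathbb B$ denotes the closed unit ball and $K^\circ$ the polar of a cone $K$. The standard results that we use are collected in Appendix A.

## 2. The characterization theorem

Inequality (2) allows descent along curved valleys, as the following function of Rosenbrock type shows.

EXAMPLE 2.1 On $\mathbb R^2$, let $y=(u,v)$, $\rho=\|y\|$, and $g=\rho+\rho^3+M|v-u^2|$ with $M\ge1$. We verify (2).

If $v<u^2$, then $\langle\nabla g,y\rangle=g+2\rho^3+Mu^2\ge g$. If $v>u^2$, the radial and angular components of the gradient give

$$\rho^2\|\nabla g\|^2=(g+2\rho^3-Mu^2)^2+M^2u^2(1+2v)^2.$$

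This is at least $g^2$ when $2\rho^3\ge Mu^2$. Otherwise the first term is at least $g^2-2gMu^2$, and it suffices to note that

$$2g\le2\rho+2Mv\le1+2v+2Mv\le M(1+2v)^2.$$

Along the parabola $v=u^2$, the function $\rho$ decreases at a rate $c$ per unit length, where $c^{-2}=1+u^2/(1+2u^2)^2$. Here (2) follows from

$$\frac{1+3\rho^2}{1+\rho^2}\ge1+\frac{2u^2}{1+u^2}\ge\frac1c.$$

For $M=20$ we have $g(\frac12,\frac12)>g(1,1)$, so $g$ is neither quasiconvex nor star-convex about its minimizer.

The theorem uses two notions. The first measures the strength of an error bound.

DEFINITION 2.2 *A gauge is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$. Put*

$$\Omega(t)=\int_0^t\frac{\omega(s)}s\,ds,\qquad\operatorname{ind}\omega=\limsup_{t\downarrow0}\frac{\log\Omega(t)}{\log t},$$

*with $\operatorname{ind}\omega=0$ if the integral diverges. Given $\theta\in(0,1]$, an error bound of index $\theta$ holds if there are $\delta>0$ and a gauge with $\operatorname{ind}\omega\ge\theta$ such that*

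$$\rho(y)\le\omega(g(y))\quad\text{whenever }0<g(y)\le\delta.\tag{3}$$

A Hölder bound $\rho\le c\,g^{1/m}$ with $m\ge1$ has index $1/m$, whatever the constant $c$. The second notion replaces the angle between a direction and the tangent cone.

DEFINITION 2.3 *Let $y_n\in D$ converge to $x\in\bar S$. The inclination of $(y_n)$ is*

$$\liminf_{n\to\infty}\frac{\rho(y_n)}{d(y_n,x)}\in[0,1].$$

*The sequence is called normal if its inclination is $1$.*

We first show that, under (2), one can decrease $g$ while barely increasing the ratio $g/\rho$.

LEMMA 2.4 *Let $y\in D$ and $0<h\le1/4$. Suppose that the inequality in (2) holds at the points of $D$ within distance $h\rho(y)$ of $y$. Then there is $z\in D$ with*

$$d(z,y)\le h\rho(y),\qquad g(z)\le(1-h+2h^2)\,g(y).$$

*Proof.* Let $\lambda=(1-2h)g(y)/\rho(y)$. Apply Part 1 of Theorem A.1 on the closed ball of radius $h\rho(y)$ about $y$. We obtain a point $z$ that minimizes $g+\lambda d(\cdot,z)$ on this ball and satisfies $g(z)+\lambda d(z,y)\le g(y)$. Since $\rho(z)\ge(1-h)\rho(y)>0$, we have $z\in D$.

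If $d(z,y)=h\rho(y)$, then $g(z)\le g(y)-\lambda h\rho(y)$, which is the assertion. Otherwise $z$ is interior to the ball, so $|\nabla g|(z)\le\lambda$. Then (2) gives

$$g(z)\le\lambda\rho(z)\le(1-2h)(1+h)g(y)\le(1-h)g(y).\qquad\blacksquare$$

Assume (2), and fix $y_0\in D$ and $0<h\le1/4$. Put $h_n=h/(n+1)$, and obtain $y_{n+1}$ from $y_n$ by Lemma 2.4 with parameter $h_n$. We call $(y_n)$ a *descent sequence* and write

$$g_n=g(y_n),\quad\rho_n=\rho(y_n),\quad r_n=\frac{g_n}{\rho_n},\quad K_n=\sum_{j<n}h_j,\quad t_n=2g_0e^{-K_n}.$$

We have $K_n\to\infty$ and $\sum_jh_j^2\le2h^2\le1/8$. Hence $g_n$ decreases, and

$$g_n\le g_0e^{1/4}e^{-K_n}\le g_0e^{1/2}e^{-K_{n+1}}\le t_{n+1}\to0.\tag{4}$$

Since $\rho_{n+1}\ge(1-h_n)\rho_n$, we also have $r_{n+1}\le(1+4h_n^2)r_n$. Thus $r_n\exp(4\sum_{j\ge n}h_j^2)$ is nonincreasing, and

$$r_\infty=\lim_nr_n\quad\text{exists, with}\quad0\le r_\infty\le r_0e^{8h^2}.\tag{5}$$

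A descent sequence might diverge, or approach $\bar S$ tangentially. In either case first-order conditions on $\bar S$ would say nothing about $r_\infty$. The next lemma excludes both possibilities.

The use of $\Omega$ to bound length comes from the convex theory of Łojasiewicz inequalities (Bolte, Daniilidis, Ley and Mazet, 2010). The second half of the proof is modeled on the relation between quasihyperbolic growth and porosity (Koskela and Rohde, 1997), with $K_n$ in the role of quasihyperbolic length.

LEMMA 2.5 *Let $(y_n)$ be a descent sequence and let $\theta\in(0,1]$. Suppose that $\rho_n\le\omega(g_n)$ for all large $n$, where $\operatorname{ind}\omega\ge\theta$. Then $(y_n)$ converges to a point of $\bar S$ and has a subsequence of inclination at least $\theta$.*

*Proof.* We have $h_n=\log(t_n/t_{n+1})$. By (4), whenever $\rho_n\le\omega(g_n)$,

$$h_n\rho_n\le h_n\omega(t_{n+1})\le\Omega(t_n)-\Omega(t_{n+1}).\tag{6}$$

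Therefore $L_n=\sum_{j\ge n}h_j\rho_j$ satisfies $0<L_n\le\Omega(t_n)$ for large $n$. It follows that $(y_n)$ is Cauchy and that its limit $x$ satisfies $d(y_n,x)\le L_n$. By (4) and lower semi-continuity, $x\in\bar S$.

It remains to prove that $\limsup_n\rho_n/L_n\ge\theta$. If not, there is $\tau\in(0,\theta)$ with $\rho_n\le\tau L_n$ for all large $n$. For those $n$,

$$L_{n+1}=L_n-h_n\rho_n\ge(1-\tau h_n)L_n\ge e^{-\tau h_n-h_n^2}L_n.$$

As $\sum h_n^2<\infty$, there is $c>0$ such that $\Omega(t_n)\ge L_n\ge c\,t_n^\tau$ for large $n$. Since $t_{n+1}\ge t_n/2$ and $\Omega$ increases, we get $\Omega(t)\ge c(t/2)^\tau$ for all small $t$. Thus $\operatorname{ind}\omega\le\tau<\theta$, a contradiction. ■

We can now state the main result.

THEOREM 2.6 *Let $X$, $S$, and $f$ be as in Section 1, assume (2), and let $\alpha>0$. The following statements are equivalent.*

1. *The set $\bar S$ is a set of weak sharp minima with modulus $\alpha$.*
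2. *An error bound of some positive index holds, and for every $x\in\bar S$,*
$$g(y)\ge\alpha\rho(y)-o(d(y,x))\quad\text{as }y\to x.\tag{7}$$
3. *For some $\theta\in(0,1]$, an error bound of index $\theta$ holds, and*

   *(a) $\liminf_ng(y_n)/\rho(y_n)>0$ for every sequence of inclination at least $\theta$;*

   *(b) $\liminf_ng(y_n)/\rho(y_n)\ge\alpha$ for every normal sequence.*

REMARKS

1. Conditions (7) and 3(b) correspond to Statements 3 and 5 of Theorem 2.3 in Burke and Deng (2002). The remainder in (7) need not be uniform in $x$.
2. Condition 3(a) is qualitative: its lower limit may depend on the sequence. Only normal sequences determine the modulus.
3. If a Hölder bound of order $m$ is known, sequences of inclination less than $1/m$ need not be examined.

*Proof.* [1 ⇒ 2]: Take $\omega(t)=t/\alpha$.

[2 ⇒ 3]: Along a sequence of positive inclination with limit $x$, we have $d(y_n,x)=O(\rho(y_n))$. Hence (7) gives $\liminf_ng(y_n)/\rho(y_n)\ge\alpha$.

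[3 ⇒ 1]: Suppose that $g(y_0)<\alpha\rho(y_0)$. Then $y_0\in D$. Choose $h\in(0,1/4]$ with $r_0e^{8h^2}<\alpha$, and form a descent sequence. By (5), $r_\infty<\alpha$.

By (4), the error bound applies to $y_n$ for large $n$. Lemma 2.5 provides a subsequence of inclination at least $\theta$, so (a) gives $r_\infty>0$.

Consequently $\rho_n\le2g_n/r_\infty$ for large $n$. Apply Lemma 2.5 again, now with the gauge $2t/r_\infty$, whose index is $1$. We obtain a normal subsequence, and (b) gives $r_\infty\ge\alpha$. This is a contradiction. ■

## 3. Convex and star-convex problems

For convex problems, the error bound and condition 3(a) can be omitted. This remains true under the following weaker hypothesis: for all $x\in\bar S$ and $y\in D$ there is a curve $\gamma=\gamma_{x,y}$ from $\gamma(0)=x$ to $\gamma(1)=y$ such that

$$d(\gamma(s),\gamma(t))=|s-t|\,d(x,y),\qquad g(\gamma(t))\le t\,g(y)\qquad(0\le s,t\le1).\tag{8}$$

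Hypothesis (8) holds whenever $g$ is geodesically convex.

THEOREM 3.1 *Assume (8). Then (2) holds, and for $\alpha>0$ the following statements are equivalent.*

1. *The set $\bar S$ is a set of weak sharp minima with modulus $\alpha$.*
2. *Every normal sequence satisfies $\liminf_ng(y_n)/\rho(y_n)\ge\alpha$.*
3. *For all $x\in\bar S$ and $y\in D$,*
$$\limsup_{t\downarrow0}\frac{g(\gamma_{x,y}(t))}t\ge\alpha\liminf_{t\downarrow0}\frac{\rho(\gamma_{x,y}(t))}t.$$

REMARKS

1. For convex problems in a Banach space, with segments as the curves, Statement 3 reads $f'(x;y-x)\ge\alpha\operatorname{dist}(y-x\mid T_{\bar S}(x))$. This is the criterion from which Burke and Deng derive their other characterizations. Our proof of [3 ⇒ 1] is a metric version of the approximate projection argument familiar from Banach spaces; compare Zheng and Ng (2007).
2. Burke and Deng work in normed spaces. However, Part 4 of their Theorem A.1 fails for a proper closed convex subset without support points, and such sets occur in incomplete spaces (Borwein and Tingley, 1985). We therefore read their theorem in Banach spaces.

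*Proof.* We first show that $G=g+\varepsilon\rho$ satisfies (2) for every $\varepsilon\ge0$. Given $y\in D$ and $s\in(0,1)$, choose $x\in\bar S$ with $d(x,y)\le(1+s^2)\rho(y)$, and put $z_s=\gamma_{x,y}(1-s)$. Then $g(z_s)\le(1-s)g(y)$ and $\rho(z_s)\le(1-s)(1+s^2)\rho(y)$. Hence

$$G(z_s)\le(1-s+s^2)G(y),\qquad0<d(z_s,y)\le s(1+s^2)\rho(y).$$

Letting $s\downarrow0$ gives $|\nabla G|(y)\ge G(y)/\rho(y)$.

[1 ⇒ 2] and [1 ⇒ 3]: These are immediate.

[2 ⇒ 1]: The function $G=g+\rho$ has zero set $\bar S$ and satisfies $G\ge\rho$. It therefore meets Statement 3 of Theorem 2.6 with $\theta=1$ and modulus $\alpha+1$. Thus $G\ge(\alpha+1)\rho$, which is (1).

[3 ⇒ 1]: Let $y\in D$ and $\varepsilon\in(0,1)$. By Part 1 of Theorem A.1, there is $x\in\bar S$ such that

$$\ell:=d(x,y)\le d(z,y)+\varepsilon d(z,x)\quad\text{for all }z\in\bar S.$$

For $z\in\bar S$ and $a=d(z,\gamma_{x,y}(t))$, this gives $\ell\le a+(1-t)\ell+\varepsilon(a+t\ell)$. Hence $\rho(\gamma_{x,y}(t))\ge t\ell(1-\varepsilon)/(1+\varepsilon)$. By (8) and Statement 3,

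$$g(y)\ge\alpha\,\frac{1-\varepsilon}{1+\varepsilon}\,\rho(y).$$

Now let $\varepsilon\downarrow0$. ■

## 4. The normal cone inclusion in finite dimensions

In this section $X$ is a Euclidean space. For $x\in\bar S$, let $T(x)$ be the contingent cone to $\bar S$ at $x$, and let $N(x)=T(x)^\circ$. The lower directional derivative and the regular subdifferential of $g$ at $x$ are

$$g^-(x;w)=\liminf_{t\downarrow0,\ w'\to w}\frac{g(x+tw')}t,\qquad\hat\partial g(x)=\{v\mid\langle v,w\rangle\le g^-(x;w)\text{ for all }w\}.$$

We call $\bar S$ *derivable* if

$$\lim_{t\downarrow0}\frac{\rho(x+tw)}t=\operatorname{dist}(w\mid T(x))\quad\text{for all }x\in\bar S,\ w\in X.\tag{9}$$

Convex sets and semialgebraic sets are derivable, by Part 2 of Theorem A.1. The counterpart of condition 3(a) is the Abadie-type condition

$$g^-(x;w)>0\quad\text{for all }w\notin T(x).\tag{10}$$

THEOREM 4.1 *Assume that (2) holds, that $\bar S$ is derivable, and that an error bound of positive index holds. For $\alpha>0$, the following statements are equivalent.*

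1. *The set $\bar S$ is a set of weak sharp minima with modulus $\alpha$.*
2. *For all $x\in\bar S$ and $w\in X$, $\ g^-(x;w)\ge\alpha\operatorname{dist}(w\mid T(x))$.*
3. *For all $x\in\bar S$, (10) holds and $\alpha\mathbb B\cap N(x)\subset\hat\partial g(x)$.*
4. *For all $x\in\bar S$, (10) holds and $\alpha\mathbb B\subset\hat\partial g(x)+N(x)^\circ$.*
5. *For all $x\in\bar S$, (10) holds and $g^-(x;w)\ge\alpha\|w\|$ for every $w\in N(x)$.*

*If all the cones $T(x)$ are convex, then (10) may be omitted from Statement 3.*

*Proof.* [1 ⇒ 2]: Divide (1) at $x+tw'$ by $t$, and use (9) and the Lipschitz continuity of $\rho$.

[2 ⇒ 3]: Condition (10) holds because $T(x)$ is closed. If $v\in\alpha\mathbb B\cap N(x)$ and $u\in T(x)$, then $\langle v,w\rangle\le\langle v,w-u\rangle\le\alpha\|w-u\|$. Minimizing over $u$ shows that $v\in\hat\partial g(x)$.

[3 ⇒ 4]: Apply Part 3 of Theorem A.1 to the cone $N(x)$.

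[4 ⇒ 5]: Given a nonzero $w\in N(x)$, write $\alpha w/\|w\|=v+u$ with $v\in\hat\partial g(x)$ and $u\in N(x)^\circ$. Then $\alpha\|w\|\le\langle v,w\rangle\le g^-(x;w)$.

[5 ⇒ 1]: We verify 3(a) and 3(b) of Theorem 2.6. Let $y_n=x+s_nw_n\to x$ have positive inclination, where $s_n>0$ and $\|w_n\|=1$. Pass to a subsequence along which $g(y_n)/\rho(y_n)$ tends to its lower limit and $w_n\to w$. By (9), $\rho(y_n)/s_n\to\operatorname{dist}(w\mid T(x))$, and this limit is positive. By (10),

$$\lim_n\frac{g(y_n)}{\rho(y_n)}\ge\frac{g^-(x;w)}{\operatorname{dist}(w\mid T(x))}>0.$$

If the sequence is normal, the denominator equals $1=\|w\|$. Then $0$ is a nearest point to $w$ in the cone $T(x)$, so $w\in N(x)$ and the quotient is at least $\alpha$.

Finally, if $T(x)$ is convex, then $\operatorname{dist}(w\mid T(x))=\max\{\langle v,w\rangle\mid v\in\mathbb B\cap N(x)\}$. The inclusion in Statement 3 then gives Statement 2 directly. ■

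For semialgebraic problems, the error bound can be replaced by the asymptotic condition

$$\frac{\rho(z_i)}{\|z_i\|}\to0\quad\text{whenever }g(z_i)\to0\text{ and }\|z_i\|\to\infty.\tag{11}$$

This condition is necessary for (1). It is vacuous if $\{g\le\delta\}$ is bounded for some $\delta>0$.

THEOREM 4.2 *Let $g$ be semialgebraic and satisfy (2) and (11). Then all the conclusions of Theorem 4.1 hold.*

*Proof.* The set $\bar S$ is semialgebraic, hence derivable. The error bound was used only in [3 ⇒ 1] of Theorem 2.6, and only along the tail of a descent sequence. It suffices to establish it there.

Apply Part 4 of Theorem A.1 to the functions $t$ and $\rho(y)$ on the closed set $\{(y,t)\mid g(y)\le t\le1\}$. This gives $c>0$ and integers $m,p\ge1$ with

$$\rho(y)^m\le c(1+\|y\|)^pg(y)\quad\text{whenever }g(y)\le1.\tag{12}$$

Let $(y_n)$ be a descent sequence. By (4), all its cluster points lie in $\bar S$. Together with (11), this shows that $\rho_n/(1+\|y_n\|)\to0$. Hence

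$$\log(1+\|y_{n+1}\|)-\log(1+\|y_n\|)\le\frac{h_n\rho_n}{1+\|y_n\|}=o(h_n).$$

Summing and using (4), we get $\log(1+\|y_n\|)=o(K_n)=o(\log(1/g_n))$. Thus $c(1+\|y_n\|)^p\le g_n^{-1/2}$ for large $n$, and (12) gives $\rho_n\le g_n^{1/(2m)}$. ■

REMARK. Condition (11) cannot be dropped. On $\mathbb R$, the function $g(y)=\min\{|y|,1/|y|\}$, with $g(0)=0$, satisfies (2) and satisfies (7) with $\alpha=1$. It violates (1) for every modulus.

## 5. Local weak sharp minima

The length estimate (6) keeps a descent sequence close to its starting point. This allows us to localize Theorem 2.6 without changing the modulus.

THEOREM 5.1 *Let $X$, $S$, and $f$ be as in Section 1, let $\bar x\in\bar S$ and $\alpha>0$, and suppose that the inequality in (2) holds at all points of $D$ near $\bar x$. The following statements are equivalent.*

*(A) The inequality $g\ge\alpha\rho$ holds on a neighborhood of $\bar x$.*

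*(B) There are $\theta\in(0,1]$ and an open neighborhood $U$ of $\bar x$ such that an error bound of index $\theta$ holds on $U$, and conditions 3(a) and 3(b) of Theorem 2.6 hold for sequences with limit in $\bar S\cap U$.*

*Proof.* Statement (A) gives (B) with $\theta=1$.

Conversely, let $\omega$ and $\delta$ be the data of the error bound. Choose $R>0$ so that the closed ball $W$ of radius $2R$ about $\bar x$ lies in $U$ and the slope inequality holds on $D\cap W$. Choose $\eta\in(0,R]$ with $\alpha\eta\le\delta$ and $\Omega(2\alpha\eta)\le R$.

Suppose that $d(y_0,\bar x)\le\eta$ and $g(y_0)<\alpha\rho(y_0)$. Then $g_0<\alpha\eta$. Choose $h$ as in the proof of Theorem 2.6. If the terms $y_0,\dots,y_n$ of a descent sequence have been constructed in $W$, then (6) gives

$$\sum_{j\le n}h_j\rho_j\le\Omega(2g_0)\le R.$$

The closed ball of radius $h_n\rho_n$ about $y_n$ therefore lies in $W$, and Lemma 2.4 provides $y_{n+1}\in W$. The whole sequence and its limit lie in $W$, so the proof of [3 ⇒ 1] in Theorem 2.6 yields a contradiction. ■

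COROLLARY 5.2 *Let $X$ be Euclidean, let $g$ be semialgebraic, and suppose that the slope inequality holds near $\bar x\in\bar S$. Then $g\ge\alpha\rho$ near $\bar x$ if and only if any one of Statements 2–5 of Theorem 4.1 holds at all $x\in\bar S$ near $\bar x$.*

*Proof.* Inequality (12) supplies a Hölder error bound near $\bar x$. The first-order arguments in the proof of Theorem 4.1 treat each $x$ separately. Now use Theorem 5.1 in place of Theorem 2.6. ■

## 6. Sharpness of the hypotheses

Most of our examples are obtained by cutting a valley into a distance function. In all of them $S=X$ and $f=g$.

LEMMA 6.1 *Let $V$ be a proper closed subspace of a Hilbert space $X$, let $\rho=\operatorname{dist}(\cdot\mid V)$, and let $M\ge1$. Let $\gamma:[0,\infty)\to X\setminus V$ be locally Lipschitz, with $\|\gamma'(k)\|\le\rho(\gamma(k))$ almost everywhere. Suppose that $\gamma(k)\to0$ or $\|\gamma(k)\|\to\infty$ as $k\to\infty$. Define*

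$$g(y)=\min\Big\{\rho(y),\ \inf_{k\ge0}\big[e^{-k}+M\|y-\gamma(k)\|\big]\Big\}.$$

*Then $g$ is Lipschitz, has zero set $V$, and satisfies (2). If $g(y)<\rho(y)$, there is $k=k(y)$ with*

$$g(y)=e^{-k}+M\|y-\gamma(k)\|,\qquad\rho(y)\le\rho(\gamma(k))+g(y).\tag{13}$$

*Moreover, $g=\rho$ near each point of $V$, except possibly near $0$ when $\gamma(k)\to0$.*

*Proof.* The function $g$ is $M$-Lipschitz. As $k\to\infty$, the bracket tends to $+\infty$ or to $M\|y\|\ge\rho(y)$. Hence the infimum is attained when $g(y)<\rho(y)$. This gives (13) and shows that $g>0$ outside $V$.

Let $y\notin V$. If $g(y)=\rho(y)$, move toward the projection of $y$ on $V$. If (13) holds with $y\ne\gamma(k)$, move toward $\gamma(k)$. In both cases $|\nabla g|(y)\ge1\ge g(y)/\rho(y)$.

In the remaining case, $y=\gamma(k)$ and $g(y)=e^{-k}$. As $s\downarrow0$,

$$g(\gamma(k+s))\le e^{-k-s},\qquad\|\gamma(k+s)-y\|\le s\rho(y)+o(s),$$

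so again $|\nabla g|(y)\ge g(y)/\rho(y)$.

Finally, suppose that $y_i\to x\in V$ and $g(y_i)<\rho(y_i)$. By (13), $k(y_i)\to\infty$ and $\gamma(k(y_i))\to x$. This forces $\gamma(k)\to0$ and $x=0$. ■

The next theorem shows that positivity of the index is the exact requirement on a concave gauge.

THEOREM 6.2 *For a concave gauge $\omega$, the following statements are equivalent.*

1. *$\operatorname{ind}\omega>0$.*
2. *For every problem satisfying (2), and (3) for some $\delta>0$, and for every $\alpha>0$, condition (7) at all points of $\bar S$ implies (1).*

*If $\operatorname{ind}\omega=0$, there is a Lipschitz function on $\mathbb R^2$, with a line as its solution set, that satisfies (2), (3), and (7) with $\alpha=1$, but violates (1) for every modulus.*

*Proof.* Theorem 2.6 gives [1 ⇒ 2], so it suffices to prove the last assertion. Let $V=\mathbb R\times\{0\}$, $M=1$, and

$$\phi(k)=\tfrac12\omega(e^{-k}),\qquad\Phi(k)=\int_k^\infty\phi=\tfrac12\Omega(e^{-k}).$$

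By concavity, $\omega(t)/t$ is nonincreasing. Hence $\log\phi$ is nonincreasing and $1$-Lipschitz.

If $\Phi\equiv\infty$, put $b=\phi$ and

$$\gamma(k)=\Big(b(k)+\int_0^kb,\ b(k)\Big).$$

Then $\|\gamma(k)\|\to\infty$.

If $\Phi$ is finite, then $\operatorname{ind}\omega=0$ gives $k^{-1}\log\Phi(k)\to0$. Take $b$ and $B$ from Lemma B.1 and put

$$\gamma(k)=(B(k)-b(k),\ b(k)).$$

Then $\gamma(k)\to0$ and $b(k)=o(\|\gamma(k)\|)$.

In both cases $-b\le b'\le0$ almost everywhere, so $\|\gamma'\|\le(b+b')+|b'|=b=\rho(\gamma)$. Let $g$ be given by Lemma 6.1. It satisfies (2).

Since $b\le\phi$, (13) gives $\rho\le\frac12\omega(g)+g$ on $D$. Also $\omega(t)/t\to\infty$ as $t\downarrow0$, since otherwise $\operatorname{ind}\omega\ge1$. Thus (3) holds for small $\delta$.

Condition (7) needs checking only at $0$, and only when $\Phi$ is finite. If $y\to0$ with $g(y)<\rho(y)$, then (13) gives $k=k(y)\to\infty$ and $\|\gamma(k)\|\le2\|y\|$. Hence $\rho(y)-g(y)\le b(k)=o(\|y\|)$.

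Finally, $g(\gamma(k))/\rho(\gamma(k))\le e^{-k}/b(k)$. If (1) held for some modulus, we would have $\int_k^\infty b=O(e^{-k})$. But this integral is infinite in the first case, and at least $\frac12\Phi(2k)=e^{-o(k)}$ in the second. ■

The threshold $\theta$ in condition 3(a) cannot be raised. In particular, normal sequences alone do not suffice without convexity.

EXAMPLE 6.3 Let $0<\theta<\theta'\le1$, and choose $M\ge1$ with $\theta+2/M<\theta'$. Apply Lemma 6.1 with $V=\mathbb R\times\{0\}$ and

$$\gamma(k)=e^{-\theta k}\big(\sqrt{1-\theta^2},\ \theta\big).$$

By (13), $\rho\le\theta g^\theta+g$, so an error bound of index $\theta$ holds. If $g(y)<\rho(y)$, then $\|y-\gamma(k(y))\|\le\|y\|/M$, and hence $\rho(y)\le(\theta+2/M)\|y\|$. Therefore $g=\rho$ eventually along every sequence of inclination at least $\theta'$. Nevertheless, $g/\rho\to0$ along $\gamma$.

The constant one in (2) cannot be relaxed, even for semialgebraic problems.

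EXAMPLE 6.4 Fix a rational $\lambda\in(0,1)$. Put $g(0,v)=|v|$ and, for $u\ne0$,

$$g(u,v)=\min\Big\{|v|,\ \max\big\{|u|^{4(1-\lambda)}|v|^\lambda,\ v^2/u^2\big\}\Big\}.$$

This function is continuous and semialgebraic, and $\rho(u,v)=|v|$. From $g(u,tv)\le t^\lambda g(u,v)$ for $0\le t\le1$, we obtain $\lambda g\le|\nabla g|\rho$ on $D$. The inequality $g\ge\min\{1,v^2\}$ gives a Hölder error bound.

We have $g=\rho$ if $|v|\le u^4$ or $|v|\ge u^2$. Thus $g=\rho$ near each nonzero solution, and $g\ge\rho-u^2$ everywhere. So (7) holds with $\alpha=1$. However, $g(u,u^3)/u^3=u^{1-\lambda}\to0$ as $u\downarrow0$.

Finally, in infinite dimensions (7) cannot be replaced by the directional derivative inequality.

EXAMPLE 6.5 Let $X=\ell_2$, $V=\{0\}$, and $M=1$. Let $u(k)$ move with speed $\sqrt3/2$ along the quarter circles joining the successive unit vectors $e_1,e_2,\dots$, so that $u(k)\to0$ weakly. Apply Lemma 6.1 with $\gamma(k)=e^{-k/2}u(k)$. Then (2) holds and $\rho\le\sqrt g+g$.

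If $g(y)<\|y\|$, then (13) gives

$$g(y)\ge\operatorname{dist}\big(y\mid\mathbb R\,u(k(y))\big)\ge\|y\|-|\langle y,u(k(y))\rangle|,$$

and $k(y)\to\infty$ as $y\to0$. Hence $g^-(0;w)=\|w\|$ for every $w$. Yet $g(\gamma(k))\le\|\gamma(k)\|^2$, so (1) fails for every modulus.

## A Standard results

THEOREM A.1

1. *(Ekeland, 1974) Let $F$ be lower semi-continuous and bounded below on a complete metric space, let $F(y)<\infty$, and let $\lambda>0$. There is $z$ such that $F(z)+\lambda d(z,y)\le F(y)$ and $F(z)\le F(u)+\lambda d(u,z)$ for all $u$.*
2. *(Rockafellar and Wets, 1998, Example 8.53) For a closed set $C$ in a Euclidean space and $x\in C$,*
$$\liminf_{t\downarrow0}\frac{\operatorname{dist}(x+tw\mid C)}t=\operatorname{dist}(w\mid T_C(x)).$$
*If $C$ is convex or semialgebraic, the quotient is monotone for small $t$, so the limit exists.*
3. *(Moreau, 1965) If $K$ is a closed convex cone in a Hilbert space, every vector is the sum of two orthogonal vectors, one in $K$ and one in $K^\circ$.*
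4. *(Bochnak, Coste and Roy, 1998, Proposition 2.6.2 and Theorem 2.6.6) Let $F$ and $G$ be continuous semialgebraic functions on a closed semialgebraic set $E$, with $F^{-1}(0)\subset G^{-1}(0)$. There are $c>0$ and integers $m,p\ge1$ such that $|G(z)|^m\le c(1+\|z\|)^p|F(z)|$ on $E$.*

## B A minorant with a slowly decreasing tail

LEMMA B.1 *Let $\phi:[0,\infty)\to(0,\infty)$ be such that $\log\phi$ is nonincreasing and $1$-Lipschitz. Suppose that $\Phi(k)=\int_k^\infty\phi$ is finite and $k^{-1}\log\Phi(k)\to0$. Then there is a positive function $b\le\phi$, with $\log b$ nonincreasing and $1$-Lipschitz, such that $B(k)=\int_k^\infty b$ satisfies*

$$B(k)\ge\tfrac12\Phi(2k),\qquad b(k)/B(k)\to0.$$

*Proof.* For $L>0$ put

$$\varepsilon(L)=\min\Big\{1,\ \sup_{s\ge L}\frac{8|\log\Phi(s)|+\sqrt s}s\Big\}.$$

This function is nonincreasing and tends to $0$, and

$$e^{-\varepsilon(L)L/8}=o(\Phi(L))\quad\text{as }L\to\infty.\tag{B.1}$$

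Let $\sigma_L$ equal $0$ on $[0,L/2]$, $\varepsilon(L)$ on $(L/2,L]$, and $1$ on $(L,\infty)$. Define

$$b_L(k)=\phi(L)\exp\Big(-\int_0^k\sigma_L\Big),\qquad b=\sup_{L>0}b_L.$$

For $k\le L$ we have $b_L(k)\le\phi(L)\le\phi(k)$. For $k>L$ we have $b_L(k)\le\phi(L)e^{L-k}\le\phi(k)$. Thus $b\le\phi$. Each $\log b_L$ is nonincreasing and $1$-Lipschitz, and so is $\log b$. Since $b(k)\ge b_{2k}(k)=\phi(2k)$ for $k>0$, we obtain $B(k)\ge\frac12\Phi(2k)$.

It remains to bound $b_L(k)/B(k)$ uniformly in $L$. If $L\le3k/2$, then $\int_0^k\sigma_L\ge\varepsilon(2k)k/4$, so

$$\frac{b_L(k)}{B(k)}\le\frac{2\phi(0)e^{-\varepsilon(2k)k/4}}{\Phi(2k)}.$$

If $L>3k/2$, then $\sigma_L\le\varepsilon(k)$ on $[k,3k/2]$, so

$$\frac{b_L(k)}{B(k)}\le\Big(\int_0^{k/2}e^{-\varepsilon(k)s}\,ds\Big)^{-1}.$$

The first bound tends to $0$ by (B.1), and the second because $\varepsilon(k)\to0$. Neither depends on $L$. ■

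## References

AZÉ, D. and CORVELLEC, J.-N. (2004) Characterizations of error bounds for lower semicontinuous functions on metric spaces. *ESAIM Control Optim. Calc. Var.*, **10**, 409–425.

BOCHNAK, J., COSTE, M. and ROY, M.-F. (1998) *Real Algebraic Geometry*. Springer.

BOLTE, J., DANIILIDIS, A., LEY, O. and MAZET, L. (2010) Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. Amer. Math. Soc.*, **362**, 3319–3363.

BORWEIN, J.M. and TINGLEY, D.W. (1985) On supportless convex sets. *Proc. Amer. Math. Soc.*, **94**, 471–476.

BURKE, J.V. and DENG, S. (2002) Weak sharp minima revisited. Part I: basic theory. *Control and Cybernetics*, **31**, 439–469.

BURKE, J.V. and FERRIS, M.C. (1993) Weak sharp minima in mathematical programming. *SIAM J. Control Optim.*, **31**, 1340–1359.

CSIBA, D. and RICHTÁRIK, P. (2017) Global convergence of arbitrary-block gradient methods for generalized Polyak–Łojasiewicz functions. arXiv:1709.03014.

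DOMÍNGUEZ CORELLA, A. (2026) On the geometry of sharp minima. arXiv:2605.24766.

EKELAND, I. (1974) On the variational principle. *J. Math. Anal. Appl.*, **47**, 324–353.

FERRIS, M.C. (1988) *Weak Sharp Minima and Penalty Functions in Mathematical Programming*. PhD thesis, University of Cambridge.

HAN, Y. (2026) Global and local error bounds: characterizations via directional derivatives and tangent cones. arXiv:2607.29004.

IOFFE, A.D. (2000) Metric regularity and subdifferential calculus. *Russian Math. Surveys*, **55**, 501–558.

KARKHANEEI, M.M. and MAHDAVI-AMIRI, N. (2019) Nonconvex weak sharp minima on Riemannian manifolds. *J. Optim. Theory Appl.*, **183**, 85–104.

KOSKELA, P. and ROHDE, S. (1997) Hausdorff dimension and mean porosity. *Math. Ann.*, **309**, 593–609.

LI, C., MENG, L., PENG, L., HU, Y. and YAO, J.-C. (2018) Weak sharp minima for convex infinite optimization problems in normed linear spaces. *SIAM J. Optim.*, **28**, 1999–2021.

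LI, C., MORDUKHOVICH, B.S., WANG, J. and YAO, J.-C. (2011) Weak sharp minima on Riemannian manifolds. *SIAM J. Optim.*, **21**, 1523–1560.

MOREAU, J.J. (1965) Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, **93**, 273–299.

NG, K.F. and ZHENG, X.Y. (2003) Global weak sharp minima on Banach spaces. *SIAM J. Control Optim.*, **41**, 1868–1885.

ROCKAFELLAR, R.T. and WETS, R.J.-B. (1998) *Variational Analysis*. Springer.

STUDNIARSKI, M. and WARD, D.E. (1999) Weak sharp minima: characterizations and sufficient conditions. *SIAM J. Control Optim.*, **38**, 219–236.

UDERZO, A. (2013) Some dual conditions for global weak sharp minimality of nonconvex functions. arXiv:1301.5234.

ZHENG, X.Y. and NG, K.F. (2007) Metric subregularity and constraint qualifications for convex generalized equations in Banach spaces. *SIAM J. Optim.*, **18**, 437–460.

ZHENG, X.Y. and YANG, X.Q. (2007) Weak sharp minima for semi-infinite optimization problems with applications. *SIAM J. Optim.*, **18**, 573–588.
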